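# Nearly optimal estimation at every node of a low-rank network under arbitrary heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a heterogeneous network, some nodes can be estimated far more accurately than others. Ke and Wang showed that, in a mixed membership model with balanced communities and suitable eigenvalues, PCA on the graph Laplacian adapts to these differences. We study all networks with independent edges whose $n\times n$ probability matrix has rank at most $K$, with no condition on degrees, sparsity, balance or eigenvalues. The loss at a node is the squared Hellinger distance between its true and estimated edge probabilities. We attach to each node $i$ a *Hellinger leverage* $\ell_i$ and give a polynomial-time estimator whose loss is $O((K+n\ell_i)\log^{10}n)$ at all nodes simultaneously, with high probability. For every network and every node, $n\ell_i$ is a minimax lower bound once $n$ nodes with unknown profiles are added. The term $K$ is needed in the worst case when $K\le\sqrt n$.

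The estimator uses different pre-PCA normalizations for different nodes. One normalization does not suffice: in a two-community example, every rank-two PCA reconstruction loses a power of $n$, however it is normalized. Under a leverage bound and a pure-node condition, we also obtain local error bounds for mixed memberships, expressed as shares of a node's edges.

**Keywords.** DCMM, Hellinger distance, leverage, minimax duality, node-wise error, pre-PCA normalization.

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes without self-edges. Suppose that the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}$, where

$$\Omega\in[0,1]^{n\times n}\ \text{ is symmetric and has rank at most } K. \tag{1.1}$$

The leading example is the degree-corrected mixed membership model (DCMM),

$$\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j . \tag{1.2}$$

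Here $\theta_i>0$ is a degree parameter, $\pi_i$ is a probability vector over $K$ communities, and $P$ is symmetric and nonnegative. The row $\Omega_i$ describes how node $i$ connects to the network, and $d_i=\sum_j\Omega_{ij}$ is essentially its expected degree.

Ke and Wang (2022) asked how heterogeneity limits the accuracy at individual nodes, and whether one method can reach these limits at all nodes together. They normalized $A$ to $MAM$, with $M$ diagonal, before applying PCA. They proved that the regularized Laplacian gives nearly minimax membership estimates for a wide range of degree sequences.

Their theorem needs balanced communities, an eigengap, a flat Perron vector and a sufficiently large average degree. Its bounds distinguish nodes only through $\theta_i$. A network may also contain communities of very different volumes, or pairs of groups that almost never connect, and degrees then no longer describe the noise. This paper answers their question for the whole class (1.1), under Hellinger loss and up to logarithmic factors.

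### 1.1 The Hellinger leverage and the optimal node-wise rate

Write $h(a,b)=(\sqrt a-\sqrt b)^2$, and let $H^2(x,y)=\sum_j h(x_j,y_j)$ for nonnegative arrays. Our loss at node $i$ is $H^2(\hat\Omega_i,\Omega_i)$.

This loss measures statistical distinguishability. For probabilities bounded away from one, the edges of node $i$ can reliably separate two candidate rows only when their Hellinger distance is large. A bound on this loss therefore translates into local bounds for other quantities determined by the row.

Let $\mathcal Y$ be the convex hull of the zero vector and the columns of $\Omega$. We define the *Hellinger leverage* of node $i$ by

$$\ell_i=\max\Big\{h(y_i,\tilde y_i):\ y,\tilde y\in\mathcal Y,\ \ \sum_{k\ne i}h(y_k,\tilde y_k)\le1\Big\}. \tag{1.3}$$

A point of $\mathcal Y$ can be read as the edge probabilities of a newcomer. Then $\ell_i$ measures how uncertain its probability of linking to $i$ remains after its links to all other nodes have been seen.

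Our main result is an estimator such that, with high probability,

$$H^2(\hat\Omega_i,\Omega_i)\le C\,(K+n\ell_i)\log^{10}n\qquad\text{for all } i. \tag{1.4}$$

The constant is absolute, $K$ may grow with $n$, and (1.1) is the only assumption. Theorem 3.2 shows that both terms are necessary in the minimax sense.

In a balanced DCMM whose matrix $P$ has entries of constant order, $n\ell_i\lesssim K\theta_i/\bar\theta$, where $\bar\theta$ is the mean of the $\theta_i$. In that case (1.4) reproduces the dependence on $\theta_i\wedge\bar\theta$ found by Ke and Wang.

### 1.2 A spectral method with node-specific normalizations

The estimator runs $O(\log^3n)$ PCAs for each node. Each uses a subset of columns tailored to that node, with rows normalized by their degrees into the subset. The estimator needs neither $K$ nor $\ell_i$.

A single PCA cannot replace it. Theorem 3.3 gives a balanced DCMM with $K=2$ in which our average loss per node is polylogarithmic. In the same network, the rank-two reconstruction from $MAM$ has average loss at least $cn^{1/8}$ for every $M$, even one chosen with knowledge of both $A$ and $\Omega$.

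### 1.3 Connections to the literature

Row-wise analyses of spectral methods include Abbe et al. (2020), Mao et al. (2021), Ke and Wang (2022), Stojanovic et al. (2023), Jin et al. (2024) and Jiang and Fan (2024). They control eigenvectors, so their bounds involve eigenvalue and incoherence or balance conditions. We never estimate a population eigenvector. Xie and Xu (2023) obtain efficient estimates by a likelihood step, for edge probabilities of a common order.

Sarkar and Bickel (2015) and Park and Hao (2026) compare degree-based normalizations. Landa et al. (2022) equalize noise by matrix scaling. Theorem 3.3 applies to all diagonal normalizations at once.

The closest results without regularity conditions are those of Jain and Orlitsky (2020) and Chhor et al. (2024). They estimate low-rank probability matrices in polynomial time under the total $\ell^1$ loss. For $n$ rows with average sum $\bar d$, their bounds give an average squared Hellinger loss of about $\sqrt{K\bar d}$ per row, and they do not address individual rows. Falahatgar et al. (2016) bound the total Kullback–Leibler risk of the global optimum of a nonconvex likelihood.

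Several known ideas enter our proof:

- Lemma 4.1 adapts the duality between moduli of continuity and affine estimators of Donoho (1994) and Juditsky and Nemirovski (2009).
- Predicting one row from the principal components of the others is the idea of robust synthetic control (Amjad et al., 2018).
- Lemma 4.2 combines a discrepancy bound in the manner of Bollobás and Nikiforov (2004) with a halving argument like that of Le et al. (2017).
- Our trimming steps use potential arguments of the kind found in Dunagan and Vempala (2004).
- The final selection is the method of Lepski (1991).

Section 2 describes the algorithm and Section 3 states the results. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 discusses limitations. The appendix contains the remaining proofs.

**Notations.** We write $L=\lceil\log_2n\rceil+2$ and $X(S,T)=\sum_{k\in S,j\in T}X_{kj}$. The restriction of $X$ to $S\times T$, padded with zeros where needed, is $X_{S,T}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $C,c>0$ are absolute constants unless stated otherwise. The distance $H$ is a metric. The function $h$ is jointly convex and homogeneous of degree one, hence subadditive, and

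$$\frac{(a-b)^2}{2(a+b)}\le h(a,b)\le\frac{(a-b)^2}{a+b}. \tag{1.5}$$

## 2 A new spectral algorithm

### 2.1 Why the normalization should depend on the node

By (1.5), the loss at node $i$ weights the squared error in column $j$ by about $1/\Omega_{ij}$. If all entries of $P$ have the same order, these weights are comparable to a multiple of $1/d_j$ for every $i$, which explains the success of the Laplacian. In general the weights depend on $i$ and are unknown.

We learn them one scale at a time. At scale $\rho$ we hold a set of columns on which $\Omega_{ij}\le\rho$, apart from a small excess. We estimate the row on this set, accept the estimates above $\rho/2$, and pass the other columns to scale $\rho/2$.

On a given set of columns, other rows may be much noisier than row $i$, so we normalize each row by its degree into the set. A few columns may still carry too much noise, or too much weight in the principal subspace. We postpone these. At least half of the columns survive, so $L$ passes are enough.

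### 2.2 The algorithm

Fix a node $i$. The following subroutine takes a nonempty set $J\subseteq[n]\setminus\{i\}$ and uses no edge of node $i$. The absolute constant $C_1$ is fixed in Lemma 4.3.

**Smooth**$(J)$. Put $\Lambda=4nL/|J|$.

1. Start from $J_1=J$, and let $p_k=1+A(k,J_1)$ for $k\ne i$. While some $j\in J_1$ has $\sum_{k\ne i}A_{kj}/p_k>\Lambda$, delete it from $J_1$ and update $p$.
2. Form $B=(A_{kj}/\sqrt{p_k})_{k\ne i,\,j\in J_1}$. Let $U$ contain the $r$ right singular vectors of $B$ whose squared singular values exceed $C_1\Lambda L^6$. Denote the rows of $U$ by $u_j'$.
3. Start from $G=J_1$, and let $\Gamma=n^{-1}I_r+\sum_{j\in G}u_ju_j'$. While some $j\in G$ has $u_j'\Gamma^{-1}u_j>4rL/|J|$, delete it from $G$ and update $\Gamma$.
4. Return $G$ and $Q=U_G\Gamma^{-1}U_G'$, where $U_G$ consists of the rows in $G$. If $r=0$, set $Q=0$.

**Lemma 2.1.** *The output satisfies $|G|\ge|J|/2$ and $0\preceq Q\preceq I$. Moreover, $\|Qe_j\|^2\le4rL/|J|$ for $j\in G$, and $\|(I-Q)U_G\|\le n^{-1/2}$.*

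*Proof.* The sum $\sum_k\log p_k$ stays in $[0,nL]$, and each deletion in Step 1 lowers it by more than $\Lambda$. The quantity $\log\det\Gamma$ stays in an interval of length $r\log(n+1)\le rL$, and each deletion in Step 3 lowers it by more than $4rL/|J|$. So each step deletes at most $|J|/4$ columns.

The bounds $0\preceq Q\preceq I$ follow from the definition and give $\|Qe_j\|^2\le Q_{jj}=u_j'\Gamma^{-1}u_j$. Finally, $(I-Q)U_G=n^{-1}U_G\Gamma^{-1}$. Its singular values have the form $s/(ns^2+1)\le n^{-1/2}$. ∎

To give each scale fresh data, draw independent labels $\xi_j$, $j\ne i$, uniformly from $\{1,\dots,2L\}$.

**Peel**$(\varepsilon,\xi)$. Start from $R=[n]\setminus\{i\}$. For $t=1,\dots,L$, set $\rho=2^{1-t}$ and do the following.

1. Put $a_j=(2L-t+1)A_{ij}1\{\xi_j=t\}$ for $j\in R$.
2. Start from $J=R$. While $\rho|J|>\varepsilon$, compute $(G,Q)=\mathrm{Smooth}(J)$, set $f_G=Qa_G$, and replace $J$ by $J\setminus G$.
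3. Assign the value $0$ to the columns left in $J$. Assign the value $f_j$ to the other columns with $f_j>\rho/2$.
4. Remove from $R$ the columns just assigned and all columns with $\xi_j=t$.

If $\varepsilon\ge1$, every column with $\xi_j>L$ receives a value, because $\rho n\le1$ in the last round. We keep only these values. A second run with the labels $2L+1-\xi_j$ supplies the other columns. With $0$ in position $i$, this defines a vector $\hat\Omega_i^\varepsilon$.

**The estimator.** Compute $\hat\Omega_i^\varepsilon$ for $\varepsilon\in\{1,2,4,\dots,2^L\}$. Choose the smallest $\varepsilon$ in this grid such that

$$H^2(\hat\Omega_i^{\varepsilon},\hat\Omega_i^{\varepsilon'})\le44L\varepsilon'\quad\text{for all grid values }\varepsilon'\ge\varepsilon .$$

Let $\hat\Omega_i$ be the chosen vector with its entries capped at $1$. Repeating this for every $i$ takes time polynomial in $n$, whatever the rank.

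## 3 Main results

### 3.1 The error at each node

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for every $K\ge1$ and every $\Omega$ satisfying (1.1), with probability at least $1-C_0n^{-3}$,*

$$H^2(\hat\Omega_i,\Omega_i)\le C_0\,(K+n\ell_i)\,L^{10}\qquad\text{simultaneously for all }1\le i\le n .$$

Since the loss is at most $n$, a bound of the same order holds in expectation. The next lemma makes $\ell_i$ easy to bound.

**Lemma 3.1.** *If $\sum_{k\ne i}\alpha_k\Omega_k=\Omega_i$ and $\sum_{k\ne i}\alpha_k^2\Omega_k\le t\,\Omega_i$ entrywise, then $\ell_i\le2t$. For nonnegative $\alpha$, one may take $t=\max_k\alpha_k$.*

For instance, a node with $m$ identical copies has $\ell_i\le2/m$.

**Example 1 (Balanced communities).** In the DCMM, suppose that the entries of $P$ lie between two positive constants. Suppose also that

$$\Sigma_i:=\sum_{k\ne i}\theta_k\pi_k\pi_k'\succeq c\,n\bar\theta K^{-1}I\quad\text{for all } i.$$

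Taking $\alpha_k=\theta_i\pi_i'\Sigma_i^{-1}\pi_k$ gives $\ell_i\lesssim\theta_i\pi_i'\Sigma_i^{-1}\pi_i\lesssim K\theta_i/(n\bar\theta)$. The loss at node $i$ is therefore $O(K(1+\theta_i/\bar\theta)L^{10})$, whatever the eigenvalues of $P$.

**Example 2 (Arbitrary communities).** Let $P$ be any nonnegative matrix. Call node $j$ pure in community $k$ if $\pi_j=e_k$. Let $\Theta_{ik}$ be the sum of $\theta_j$ over such nodes $j\ne i$, and suppose it is positive. Giving each of them the weight $\theta_i\pi_i(k)/\Theta_{ik}$ shows that

$$\ell_i\le2\max_k\ \theta_i\pi_i(k)/\Theta_{ik}.$$

Thus a small or sparse community affects the bound at node $i$ only in proportion to the membership of $i$ in it.

### 3.2 A matching lower bound

The first lower bound is specific to a given network. Let $\mathcal N(\Omega)$ consist of the matrices

$$\Omega^+=\begin{pmatrix}\Omega&Y\\Y'&0\end{pmatrix},\qquad\text{where the } n \text{ columns of } Y \text{ lie in }\mathcal Y .$$

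These networks add $n$ nodes whose profiles are scaled-down mixtures of existing ones. Each $\Omega^+$ has rank at most $2K$. By (1.3), its leverage at an original node $i$ is at most $\ell_i$. So Theorem 3.1 bounds the risk over $\mathcal N(\Omega)$ by $C(K+n\ell_i)L^{10}$.

**Theorem 3.2.** *In both statements, the infimum is over all nonnegative estimators $f$ of the row.*

*(a) For every $\Omega$ satisfying (1.1) and every $i\le n$,*

$$\inf_f\ \sup_{\Omega^+\in\mathcal N(\Omega)}\mathbb E\,H^2(f,\Omega_i^+)\ge n\ell_i/256 .$$

*(b) Let $n$ be large, $2\le K\le\sqrt n$ and $4/n\le t\le1$. Let $\mathcal Q(K,t)$ consist of the matrices in (1.1) with $\ell_1\le t$. Then*

$$\inf_f\ \sup_{\Omega\in\mathcal Q(K,t)}\mathbb E\,H^2(f,\Omega_1)\ge c\,(K+nt).$$

### 3.3 One pre-PCA normalization is not enough

Let $\hat\Xi$ contain $K$ orthonormal eigenvectors of $MAM$. Projecting on them and undoing the normalization gives the estimate

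$$M^{-1}(MAM)\hat\Xi\hat\Xi'M^{-1}=AZ,\qquad Z=M\hat\Xi\hat\Xi'M^{-1}.$$

Here $Z$ has rank $K$. The next theorem covers every matrix of that rank.

**Theorem 3.3.** *There is a sequence of DCMMs with $K=2$, $P=I_2$ and $\sum_i\ell_i\le20$ such that, with probability tending to one,*

$$\inf_{\operatorname{rank}(Z)\le2}\ H^2\big((AZ)_+,\Omega\big)\ge c\,n^{9/8}.$$

In these networks, Theorem 3.1 gives a total loss of $O(nL^{10})$. Their communities are balanced, their average degree has order $n$, and both communities have pure nodes with degree of order $n$. There is no conflict with Ke and Wang (2022), whose worst-case membership loss does not reward extra accuracy on small probabilities.

### 3.4 Extension to membership estimation

Consider the DCMM with $K\ge2$. Let $v_k=\sum_j\theta_j(P\pi_j)(k)$, assumed positive, and define

$$\nu_k(j)=\frac{\theta_j(P\pi_j)(k)}{v_k},\qquad w_i(k)=\frac{\pi_i(k)v_k}{\sum_l\pi_i(l)v_l},\qquad \nu(w)=\sum_kw(k)\nu_k .$$

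Then $\Omega_i=d_i\,\nu(w_i)$, and $w_i(k)$ is the share of the edges of $i$ that is due to community $k$. We estimate $w_i$. It equals $\pi_i$ if the model is identified by making the $v_k$ equal, in place of the unit diagonal of $P$ used by Ke and Wang. Both conventions have the same pure nodes.

The local difficulty of estimating $w$ is described by

$$\omega(w,\eta)=\max\{\|\tilde w-w\|_1:\ \tilde w\text{ a probability vector},\ H(\nu(\tilde w),\nu(w))\le\eta\}.$$

Suppose an oracle knows $\nu_1,\dots,\nu_K$ and sees $d$ draws from $\nu(w)$. By Le Cam's two-point argument, its risk is at least $c\,\omega(w,d^{-1/2})$ at $w$ or at the maximizing $\tilde w$.

Given $K$ and a number $d_*>0$, we estimate memberships in three steps.

1. Put $\hat\nu_i=\hat\Omega_i/\|\hat\Omega_i\|_1$, or any probability vector if $\hat\Omega_i=0$. Let $\mathcal S=\{i:\|\hat\Omega_i\|_1\ge d_*/4\}$.
2. Choose $j_1,\dots,j_K\in\mathcal S$ to minimize $\max_{i\in\mathcal S}\min_wH(\hat\nu_i,\sum_kw(k)\hat\nu_{j_k})$, where $w$ ranges over probability vectors.
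3. For every $i$, let $\hat w_i$ minimize $H(\hat\nu_i,\sum_kw(k)\hat\nu_{j_k})$.

The output is arbitrary if $\mathcal S$ is empty. Step 2 is an exhaustive search, so this extension takes polynomial time only for fixed $K$.

**Theorem 3.4.** *Suppose that $n\ell_i\le Kd_i/d_*$ for all $i$, and that each community has a pure node with $d_i\ge d_*$. Put*

$$\eta_i^2=\frac{2C_0KL^{10}}{d_i\wedge d_*},\qquad \eta_*^2=\frac{2C_0KL^{10}}{d_*}.$$

*On the event of Theorem 3.1, after relabeling the communities,*

$$\|\hat w_i-w_i\|_1\le\omega(w_i,52\eta_i)+2\max_k\omega(e_k,32\eta_*)\qquad\text{for all }i .$$

For $d_i\le d_*$, the first term is the oracle bound with the number of edges reduced by a factor $O(KL^{10})$. The second term accounts for vertex hunting.

**Example 3 (The rate of Ke and Wang).** In Example 1, let each community have a pure node with $\theta_i\ge c\bar\theta$, and let $\beta$ be the smallest absolute eigenvalue of $P$. Then we may take $d_*\asymp n\bar\theta^2$, and $\omega(w,\eta)\lesssim K\eta/\beta$. Hence

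$$\|\hat w_i-w_i\|_1\lesssim L^5\sqrt{\frac{K^3}{n\bar\theta(\theta_i\wedge\bar\theta)\beta^2}} .$$

This is their node-wise rate, including its power of $K$, with a larger logarithmic factor.

**Example 4 (Faster local rates).** Under the conditions of Theorem 3.4, let $P=I_K$. Suppose that pure nodes contribute a fixed fraction of $\sum_j\theta_j\pi_j(k)$ for each $k$. The community volumes are otherwise unrestricted. Then

$$\|\hat w_i-w_i\|_1\lesssim\eta_i\sqrt{1-\max_kw_i(k)}+\eta_i^2 .$$

The error of a nearly pure node thus decays like $1/(d_i\wedge d_*)$, up to the factor $KL^{10}$.

## 4 Proof of the upper bound

We use Bernstein's inequality in the following form (Pinelis and Sakhanenko, 1986). If $X_j$ are independent mean-zero Euclidean vectors with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le v$, then

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>\sqrt{2vx}+bx\Big)\le2e^{-x}. \tag{4.1}$$

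The proof rests on two facts. At each scale, $\Omega_i$ is close to a combination of the other observed rows, with controlled coefficients. Also, the matrix $B$ has few large singular values, however its columns were selected. Together they place $\Omega_i$ near a low-dimensional subspace that the algorithm can compute.

### 4.1 Approximating a node by the other nodes

Put $\ell=\ell_i\vee n^{-1}$. For a scale $\rho$, write $F_j=1\vee(\Omega_{ij}/\rho)$.

**Lemma 4.1.** *For each $i$ and each $\rho\in\{2^{1-t}:1\le t\le L\}$ there is a nonrandom vector $(\alpha_k)_{k\ne i}$ with the following property. With probability at least $1-Cn^{-3}$, for all $i$, all such $\rho$ and all $j\ne i$,*

$$\Big|\sum_{k\ne i}\alpha_kA_{kj}-\Omega_{ij}\Big|\le C\sqrt{\rho\ell}\,(F_j+L),\qquad\sum_{k\ne i}\alpha_k^2A_{kj}\le C\rho\ell\,(F_j+L). \tag{4.2}$$

*Proof.* Let $\mathcal Y_\rho=\{y\in\mathcal Y:y_i\le\rho\}$. Take $y,\tilde y\in\mathcal Y_\rho$ and put $D=\sum_{k\ne i}h(y_k,\tilde y_k)$. Dividing both vectors by $1\vee D$ keeps them in $\mathcal Y$, so $h(y_i,\tilde y_i)\le\ell\,(1\vee D)$. Therefore

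$$y_i-\tilde y_i\le2\sqrt{\rho\,h(y_i,\tilde y_i)}\le2\sqrt{\rho\ell}\,(1+D).$$

For $\phi\in[-1,1]^{[n]\setminus\{i\}}$, define

$$\Psi(\phi;y,\tilde y)=\frac{y_i-\tilde y_i}{4\sqrt{\rho\ell}}-\sum_{k\ne i}\phi_k(y_k-\tilde y_k)+\frac12\sum_{k\ne i}\phi_k^2(y_k+\tilde y_k).$$

Choose $\phi_k=(y_k-\tilde y_k)/(y_k+\tilde y_k)$, with $0/0=0$. By (1.5), this gives $\Psi\le(1+D)/2-D/2=1/2$.

The function $\Psi$ is convex in $\phi$ and linear in $(y,\tilde y)$, and both domains are convex and compact. By the minimax theorem, a single $\phi$ satisfies $\Psi\le1/2$ for all $y,\tilde y\in\mathcal Y_\rho$. Setting either vector to zero yields

$$\Big|\frac{y_i}{4\sqrt{\rho\ell}}-\sum_{k\ne i}\phi_ky_k\Big|+\frac12\sum_{k\ne i}\phi_k^2y_k\le\frac12\qquad\text{for all }y\in\mathcal Y_\rho .$$

Put $\alpha=4\sqrt{\rho\ell}\,\phi$, and apply this inequality to the $j$th column of $\Omega$ divided by $F_j$. We obtain

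$$\Big|\sum_{k\ne i}\alpha_k\Omega_{kj}-\Omega_{ij}\Big|\le2\sqrt{\rho\ell}\,F_j,\qquad\sum_{k\ne i}\phi_k^2\Omega_{kj}\le F_j .$$

Now apply (4.1) to the centered versions of $\sum_k\phi_kA_{kj}$ and $\sum_k\phi_k^2A_{kj}$, with $b=1$, $v=F_j$ and $x=10L$. The missing diagonal entry shifts each mean by at most one. A union bound completes the proof. ∎

### 4.2 Submatrices have few large singular values

This is the only step that uses the rank of $\Omega$. On a submatrix selected from the data, $A-\Omega$ can have a large norm. The submatrix of $A$ is nevertheless close to some matrix of low rank.

**Lemma 4.2.** *With probability at least $1-Cn^{-3}$, the following holds for all $S,T\subseteq[n]$ and $D>0$. If all row and column sums of $A_{S,T}$ are at most $D$, then $A_{S,T}$ is the sum of a matrix of rank at most $2KL$ and a matrix of norm at most $CL^{5/2}\sqrt D$.*

*Proof.* Let $V$ be a sum of independent Bernoulli variables. Chernoff's bound and the inequality $a\log(a/b)-a+b\ge h(a,b)$ give $\mathbb P(h(V,\mathbb EV)>x)\le2e^{-x}$.

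Split a rectangle into its parts above, below and on the diagonal. Apply this bound to the first two parts with $x=6L(|S|+|T|)$. There are at most $(2n)^s\le e^{Ls}$ rectangles with $|S|+|T|=s$. By subadditivity of $h$, with probability at least $1-Cn^{-3}$,

$$h\big(A(S,T),\Omega(S,T)\big)\le\lambda(|S|+|T|)\quad\text{for all }S,T,\qquad\text{where }\lambda=13L. \tag{4.3}$$

Assume (4.3). Fix $S,T,D$ as in the statement, and let $s=|S|+|T|$. Define

$$S_0=\{k\in S:\Omega(k,T)>4D\},\qquad T_0=\{j\in T:\Omega(S,j)>4D\}.$$

Since $\Omega(S_0,T)\ge4D|S_0|$ and $A(S_0,T)\le D|S_0|$, (4.3) gives $D|S_0|\le\lambda s$. Likewise $D|T_0|\le\lambda s$.

*The regular part.* Let $S_g=S\setminus S_0$, $T_g=T\setminus T_0$ and $W=(A-\Omega)_{S_g,T_g}$. For $S'\subseteq S_g$ and $T'\subseteq T_g$, the identity $|a-b|=\sqrt{h(a,b)}\,(\sqrt a+\sqrt b)$ gives

$$|W(S',T')|\le\sqrt{2\lambda(|S'|\vee|T'|)}\cdot3\sqrt{D(|S'|\wedge|T'|)}=3\sqrt{2\lambda D\,|S'||T'|}.$$

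For a nonnegative vector $u$ with $\|u\|\le1$, let $N(z)$ count its entries above $z$. Then $\int_0^12zN(z)\,dz\le1$, so Cauchy–Schwarz gives

$$\int_0^1\sqrt{N(z)}\,dz\le1+\Big(\int_{n^{-1/2}}^1\frac{dz}{2z}\Big)^{1/2}\le2\sqrt L .$$

Write the positive and negative parts of two unit vectors as integrals of the indicators of their level sets. The last two displays then give $\|W\|\le CL^{3/2}\sqrt D$. Hence every submatrix of $A_{S_g,T_g}$ is within this distance of a matrix of rank at most $K$.

*The remainder.* The zero-one matrix $E=A_{S,T}-A_{S_g,T_g}$ has at most $2\lambda s$ ones. Let $S_1$ and $T_1$ be its rows and columns with more than $8\lambda$ ones. Then $|S_1|+|T_1|\le s/2$.

The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Applying this first to the rows outside $S_1$, and then to the remaining entries in columns outside $T_1$, gives $\|E-E_{S_1,T_1}\|\le2\sqrt{8\lambda D}$. Moreover,

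$$A_{S,T}=A_{S_g,T_g}-A_{S_g\cap S_1,\,T_g\cap T_1}+(E-E_{S_1,T_1})+A_{S_1,T_1}.$$

The first three terms add up to a matrix of rank at most $2K$ plus a matrix of norm at most $CL^{3/2}\sqrt D$. Repeat the argument on $A_{S_1,T_1}$ with the same $D$. The size $s$ halves each time, so nothing remains after $L$ steps. ∎

### 4.3 The bias of one smoothing step

**Lemma 4.3.** *Let $C_1$ be a sufficiently large absolute constant, and assume the events of Lemmas 4.1 and 4.2. Then every call of $\mathrm{Smooth}(J)$ has $r\le2KL^2$. If also $\sum_{j\in J}F_j^2\le6|J|$ at scale $\rho$, then $\mu=\Omega_i$ satisfies*

$$\|(I-Q)\mu_G\|^2\le C\rho\,n\ell L^8 .$$

*Proof.* Group the nonzero rows of $B$ according to $D\le A(k,J_1)<2D$, for $D=1,2,4,\dots$. There are at most $L$ groups.

In one group, $D\le p_k\le2D$. By Step 1 of Smooth, the corresponding submatrix of $A$ has row and column sums at most $2D\Lambda$. By Lemma 4.2, this group of rows of $B$ is a matrix of rank at most $2KL$ plus one of squared norm at most $C\Lambda L^5$. Stacking the groups gives rank at most $2KL^2$ and squared norm at most $C\Lambda L^6$. Taking this constant as $C_1$ proves the first claim.

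Let $z_j=\sum_{k\ne i}\alpha_kA_{kj}$ for $j\in J_1$. Then $z=B'x$, where $x_k=\alpha_k\sqrt{p_k}$ on the nonzero rows of $B$ and $x_k=0$ elsewhere. On the nonzero rows, $p_k\le2A(k,J_1)$. So (4.2) gives

$$\|x\|^2\le2\sum_{j\in J_1}\sum_{k\ne i}\alpha_k^2A_{kj}\le C\rho\ell L|J|,\qquad\|z-\mu_{J_1}\|^2\le C\rho\ell L^2|J| .$$

By the definitions of $U$ and $\Lambda$,

$$\|(I-UU')z\|^2\le C_1\Lambda L^6\|x\|^2\le C\rho\,n\ell L^8 .$$

Hence $\mu_{J_1}=Ug+e$, where $g=U'\mu_{J_1}$ and $\|e\|^2\le C\rho\,n\ell L^8$. Also $\|g\|^2\le\rho^2\sum_{j\in J}F_j^2\le6\rho n$. Lemma 2.1 now gives $\|(I-Q)\mu_G\|\le\|e\|+\sqrt{6\rho}$. The claim follows because $n\ell\ge1$. ∎

### 4.4 Proof of Theorem 3.1

Let $\varepsilon_i=C_2(K+n\ell_i)L^9$ for a large absolute constant $C_2$. Consider a run of Peel with $\varepsilon\ge\varepsilon_i$, and write $\mu=\Omega_i$.

*The noise.* At the start of round $t$, condition on all edges not incident to $i$. Condition also on the set $\{j:\xi_j<t\}$ and on $(\xi_j,A_{ij})$ for $j$ in that set. This determines $R$ and all calls of Smooth in round $t$. The variables $a_j$, $j\in R$, are conditionally independent, with

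$$\mathbb Ea_j=\mu_j,\qquad0\le a_j\le2L,\qquad\operatorname{Var}(a_j)\le2L\rho F_j .$$

Consider a call with $\sum_{j\in J}F_j^2\le6|J|$. Recall that $\rho|J|>\varepsilon\ge L^2$. By Lemma 2.1, the vectors $(a_j-\mu_j)Qe_j$ satisfy the conditions of (4.1) with

$$v\le C\rho rL^2,\qquad b^2\le CrL^3/|J|\le C\rho rL .$$

Taking $x=10L$ gives

$$\|Q(a_G-\mu_G)\|^2\le C\rho rL^3 \tag{4.4}$$

with conditional probability at least $1-2e^{-10L}$. Over all nodes and all $\varepsilon$ there are $O(nL^3)$ calls. So, with probability at least $1-Cn^{-3}$, (4.4) holds for every call of this kind and the events of Lemmas 4.1 and 4.2 hold. We work on this event.

*The induction.* We claim that at the start of each round,

$$\sum_{j\in R}(\mu_j-\rho)_+^2\le2\rho\varepsilon. \tag{4.5}$$

This is clear for $\rho=1$. Suppose that it holds at scale $\rho$. Since $F_j=1+(\mu_j-\rho)_+/\rho$, every call in this round has

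$$\sum_{j\in J}F_j^2\le2|J|+4\varepsilon/\rho\le6|J| .$$

There are at most $L$ calls. By Lemma 4.3 and (4.4), the sum over all smoothed columns satisfies

$$\sum_j(f_j-\mu_j)^2\le CL\rho\,(n\ell L^8+KL^5)\le\rho\varepsilon, \tag{4.6}$$

provided $C_2$ is large enough. A column that stays in $R$ has $f_j\le\rho/2$, so $(\mu_j-\rho/2)_+\le|f_j-\mu_j|$. Thus (4.6) gives (4.5) at scale $\rho/2$.

*The loss.* A column assigned the value $f_j>\rho/2$ has $h(f_j,\mu_j)\le2(f_j-\mu_j)^2/\rho$. These columns contribute at most $2\varepsilon$ per round. The columns assigned zero form a set $J$ with $\rho|J|\le\varepsilon$. By (4.5), they contribute

$$\sum_{j\in J}\mu_j\le\rho|J|+\sqrt{2\rho\varepsilon|J|}\le3\varepsilon .$$

Adding the $L$ rounds of both runs and the diagonal entry gives

$$H^2(\hat\Omega_i^\varepsilon,\Omega_i)\le11L\varepsilon. \tag{4.7}$$

*The choice of $\varepsilon$.* We have proved (4.7) for all grid values $\varepsilon\ge\varepsilon_i$. It also holds for $\varepsilon=2^L$, where the estimate is zero. Let $\varepsilon_*$ be the smallest grid value that is at least $\varepsilon_i\wedge2^L$.

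By the triangle inequality, $\varepsilon_*$ passes the selection test, so the chosen value is at most $\varepsilon_*$. The chosen vector is therefore within distance $2\sqrt{11L\varepsilon_*}$ of $\hat\Omega_i^{\varepsilon_*}$. Its loss is at most $99L\varepsilon_*\le198L\varepsilon_i$. Capping the entries at $1$ can only reduce the loss. ∎

## 5 Least-favorable configurations and proofs of the lower bounds

### 5.1 Proof of Theorem 3.2

We use Le Cam's bound in the following form. Suppose two equally likely targets have squared Hellinger distance $\Delta$, and their data distributions have total variation distance at most $\tau$. Then the Bayes risk is at least $\Delta(1-\tau)/8$.

(a) Let $y,\tilde y$ attain the maximum in (1.3). Draw the columns of $Y$ independently and uniformly from $\{y/8,\tilde y/8\}$. The choice for an added node $j$ affects only the edges of $j$.

For $p,q\le1/2$ we have $h(1-p,1-q)\le h(p,q)$. So the two laws of these edges have squared Hellinger distance at most

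$$2H^2(y/8,\tilde y/8)\le(1+\ell_i)/4\le1/2 .$$

Their total variation distance is then at most $2^{-1/2}<3/4$. The two values of $\Omega^+_{ij}$ have $\Delta=\ell_i/8$, so this entry contributes at least $\ell_i/256$. Summing over the $n$ added nodes proves (a).

(b) Let $s=\lceil1/t\rceil$. On $\lfloor n/2\rfloor$ nodes, let $\Omega$ equal one on a block of $s+1$ nodes that includes node $1$, and zero elsewhere. It has rank one and $\ell_1=1/s\in[t/2,t]$. After adding an isolated node if $n$ is odd, $\mathcal N(\Omega)\subseteq\mathcal Q(K,t)$. Part (a) gives the lower bound $cnt$.

For the term $K$, put $m=\lfloor(n-1)/K\rfloor\ge\sqrt n/2$ and $\Omega_{ij}=x_i'x_j$. Let $x_j=e_k$ on the $k$th of $K$ disjoint blocks of size $m$ that avoid node $1$. Draw $x_1$ uniformly from $\{0,1/(4m)\}^K$, and let all other $x_j$ be zero. Lemma 3.1 gives $\ell_1\le1/(2m^2)\le t$. Each block has $\Delta=1/4$ and $\tau\le1/4$, so the risk is at least $cK$. ∎

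### 5.2 Proof of Theorem 3.3

The network has a dense core and a sparse periphery. Nearly pure peripheral nodes are best estimated from a small group of core columns, and mixed ones from the large groups. A rank-two reconstruction cannot do both.

We choose small constants $\zeta,\kappa,\gamma$, in that order. Below, $C'$ may depend on $\zeta$ and $\kappa$ but not on $\gamma$.

*The network.* Let $m=\lfloor\kappa n\rfloor$, $\delta=\kappa/\sqrt n$, $d=m\delta\asymp\sqrt n$ and $s_0=d^{-1/2}$. Put $\Omega_{ij}=x_i'x_j$, where $x_i=\theta_i\pi_i$. The core has three types:

| Type | Number of nodes | $x_i$ |
|---|---|---|
| $a$ | $m$ | $(1/2,\,0)$ |
| $b$ | $m$ | $(1/2,\,1/2)$ |
| $c$ | $\lceil md^{-1/4}\rceil$ | $(0,\,1/2)$ |

The other nodes are split as evenly as possible into two peripheral types, with $x_i=2\delta(1,s)$ for $s\in\{s_0,1\}$. A node of type $s$ links to the three core types with probabilities $\delta$, $\delta(1+s)$ and $\delta s$. Applying Lemma 3.1 within each of the five types gives $\sum_i\ell_i\le20$.

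For a peripheral node $i$, let $b_i$ be the vector of its edges to the core. Within type $s$, these vectors are independent with a common law $\mathbb P_s$. If $\kappa$ is small, the following hold for both types with probability tending to one.

1. At most a fraction $\zeta$ of the nodes have a peripheral neighbor.
2. For every slab $\{b:|z'b-y|\le\lambda\}$, the fraction of the $b_i$ in it exceeds its $\mathbb P_s$-probability by at most $\zeta$.

The first holds because the number of edges within the periphery has mean at most $4\kappa^2n$. For the second, slabs have VC dimension $O(\kappa n)$. The expected uniform deviation is therefore $O(\sqrt\kappa)$ (Vershynin, 2018, Theorem 8.3.23), and it concentrates by the bounded differences inequality. We fix an $A$ with these two properties.

*What a small loss would imply.* Suppose that $\operatorname{rank}(Z)\le2$ and $H^2((AZ)_+,\Omega)\le\gamma^2nd^{1/4}$. In each core type, choose the column with the smallest loss. Let $z_a,z_b,z_c$ be the core parts of these columns of $Z$, divided by $\delta$.

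By Markov's inequality and property 1, a fraction at least $1-2\zeta$ of the nodes of each type $s$ satisfy

$$|z_a'b_i-1|+|z_b'b_i-1-s|\le C'\gamma d^{-3/8},\qquad\Big|\sqrt{(z_c'b_i)_+}-\sqrt s\Big|\le C'\gamma d^{-1/4}. \tag{5.1}$$

Call these nodes good. For small $\gamma$, good nodes of type $s_0$ have $|z_c'b_i-s_0|\le\lambda_0:=C'\gamma d^{-1/2}$.

The rank condition gives $g_az_a+g_bz_b+g_cz_c=0$ for some $g$ with $\|g\|_\infty=1$. Evaluating this at one good node of each type yields

$$g_a+g_b=o(1),\qquad g_a+2g_b+g_c=o(1).$$

Thus $|g_c|\to1$, and $y_1:=-(g_a+2g_b)/g_c\to1$. By (5.1), good nodes of type $1$ have $|z_c'b_i-y_1|\le\lambda_1:=C'\gamma d^{-3/8}$.

Write $z=z_c$, and let $V=z'b$ for a new random vector $b$. Property 2 gives

$$\mathbb P_{s_0}(|V-s_0|\le\lambda_0)\ge1-3\zeta,\qquad\mathbb P_1(|V-y_1|\le\lambda_1)\ge1-3\zeta. \tag{5.2}$$

*These two statements are incompatible.* Let $b$ have independent Bernoulli entries with means $p_j\le1/2$, and suppose that $\mathbb P(|V-y|\le\lambda)\ge1-3\zeta$. For $|u|\le\zeta/\lambda$,

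$$(1-7\zeta)^2\le\big|\mathbb Ee^{\mathrm iuV}\big|^2\le\exp\Big(-\sum_jp_j(1-\cos uz_j)\Big).$$

Take logarithms, average over $u$, and use $1-\sin(x)/x\ge c(1\wedge x^2)$. This gives

$$\sum_jp_j\min\{1,\zeta^2z_j^2/\lambda^2\}\le C\zeta .$$

Now let $p_j$ be the means under $\mathbb P_1$. On types $a$ and $b$ they are at most twice the means under $\mathbb P_{s_0}$. Put $\lambda(j)=\lambda_0$ on these two types and $\lambda(j)=\lambda_1$ on type $c$. By (5.2),

$$\sum_jp_j\min\{1,\zeta^2z_j^2/\lambda(j)^2\}\le C\zeta,\qquad\sum_jp_j\lambda(j)^2\le3d\lambda_0^2+2d^{3/4}\lambda_1^2\le C'\gamma^2 .$$

With $\mathbb P_1$-probability at least $1-C\zeta$, the vector $b$ vanishes on all coordinates with $\zeta|z_j|>\lambda(j)$. Over the other coordinates, Cauchy–Schwarz gives $\sum_jp_j|z_j|\le C'\gamma$. Hence

$$\mathbb P_1(|V|\le1/2)\ge1-C\zeta-C'\gamma .$$

For small $\zeta$ and $\gamma$ this contradicts (5.2), since $y_1\to1$. So the loss exceeds $\gamma^2nd^{1/4}\asymp n^{9/8}$ for every $Z$ of rank at most two. ∎

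## 6 Discussions

For the Hellinger loss at a node, the effect of heterogeneity is captured by one number, the leverage $\ell_i$. It enters the upper bound through a minimax argument and the lower bound through a two-point argument. In balanced networks with comparable entries of $P$, it is controlled by the degree. In general it also depends on how well the other nodes represent node $i$.

The results have several limitations. The factor $\log^{10}n$ makes Theorem 3.1 informative only at nodes whose degree exceeds a power of $\log n$, and we have not tested the algorithm numerically. The bound $n\ell_i$ is sharp over the enlarged class $\mathcal N(\Omega)$, but it may be conservative for a network in which few columns resemble the maximizers in (1.3). We have not shown that the vertex term in Theorem 3.4 is optimal. We also do not know whether that theorem can be attained in polynomial time when $K$ grows.

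## A Proof of Lemma 3.1

Every $y\in\mathcal Y$ satisfies $\sum_{k\ne i}\alpha_ky_k=y_i$ and $\sum_{k\ne i}\alpha_k^2y_k\le ty_i$. For $y,\tilde y$ as in (1.3), Cauchy–Schwarz and (1.5) give

$$(y_i-\tilde y_i)^2\le\sum_{k\ne i}\alpha_k^2(y_k+\tilde y_k)\cdot\sum_{k\ne i}\frac{(y_k-\tilde y_k)^2}{y_k+\tilde y_k}\le2t\,(y_i+\tilde y_i).$$

By (1.5) again, $h(y_i,\tilde y_i)\le2t$. For nonnegative $\alpha$, use $\alpha_k^2\le\alpha_k\max_l\alpha_l$. ∎

## B Proof of Theorem 3.4 and Examples 3–4

Put $\bar\omega=\max_k\omega(e_k,32\eta_*)$. The claim is trivial if $\bar\omega\ge1$. Otherwise $32\eta_*<\sqrt2$, because $H\le\sqrt2$ on probability vectors. In particular, $\eta_*<1/4$.

*The retained nodes.* Theorem 3.1 gives $H(\hat\Omega_i,\Omega_i)\le\eta_i\sqrt{d_i}$. Consequently,

$$\big|\|\hat\Omega_i\|_1^{1/2}-\sqrt{d_i}\big|\le\eta_i\sqrt{d_i},\qquad H(\hat\nu_i,\nu(w_i))\le2\eta_i .$$

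By the first inequality, $\mathcal S$ contains all nodes with $d_i\ge d_*$. If $d_i<d_*$, then $\eta_i\sqrt{d_i}=\eta_*\sqrt{d_*}$, so $i\in\mathcal S$ forces $d_i\ge d_*/16$. Hence $H(\hat\nu_i,\nu(w_i))\le8\eta_*$ on $\mathcal S$. By convexity, the same bound holds for mixtures of nodes in $\mathcal S$.

*The vertices.* One pure node from each community, each with $d_i\ge d_*$, achieves a value at most $16\eta_*$ in Step 2. So the chosen nodes do too. Applying this at the pure node of community $k$ gives a probability vector $c^k$ with

$$H\Big(\nu_k,\ \nu\big(\textstyle\sum_lc^k(l)\,w_{j_l}\big)\Big)\le32\eta_* .$$

This mixture of the $w_{j_l}$ is therefore within $\bar\omega$ of $e_k$. The function $w\mapsto\|w-e_k\|_1=2(1-w(k))$ is affine, so some $w_{j_l}$ is itself within $\bar\omega$ of $e_k$. Since $\bar\omega<1$, different $k$ give different $l$. Relabel so that $\|w_{j_k}-e_k\|_1\le\bar\omega$ for all $k$.

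*The memberships.* For any $i$, the weights $\sum_kw_i(k)c^k$ achieve a value at most $2\eta_i+40\eta_*$ in Step 3, by convexity. So $\tilde w=\sum_k\hat w_i(k)w_{j_k}$ satisfies

$$H(\nu(\tilde w),\nu(w_i))\le4\eta_i+48\eta_*\le52\eta_i .$$

Thus $\|\tilde w-w_i\|_1\le\omega(w_i,52\eta_i)$, while $\|\tilde w-\hat w_i\|_1\le\bar\omega$. This proves the theorem. ∎

*Example 3.* Here $v_k\asymp n\bar\theta$ and $\nu(w)(j)\asymp\theta_j/(n\bar\theta)$. With $z(k)=(w(k)-\tilde w(k))/v_k$, (1.5) gives

$$H^2(\nu(w),\nu(\tilde w))\gtrsim n\bar\theta\sum_j\theta_j(\pi_j'Pz)^2\gtrsim\frac{\beta^2\|w-\tilde w\|^2}{K}\ge\frac{\beta^2\|w-\tilde w\|_1^2}{K^2}.$$

Hence $\omega(w,\eta)\lesssim K\eta/\beta$.

*Example 4.* The distribution $\nu_k$ puts mass at least $c$ on the pure nodes of community $k$, where all other $\nu_l$ vanish. So $H^2(\nu(w),\nu(\tilde w))\ge cH^2(w,\tilde w)$. If $k_0$ maximizes $w(k)$, then

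$$\|w-\tilde w\|_1\le2\sum_{k\ne k_0}|w(k)-\tilde w(k)|\le4H(w,\tilde w)\sqrt{1-w(k_0)}+2H^2(w,\tilde w).$$

Hence $\omega(w,\eta)\lesssim\eta\sqrt{1-w(k_0)}+\eta^2$, which gives the stated bound.
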